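# When the Safe Policy Becomes the Reference: Reversals, Hidden Harm and Drift in Counterfactually Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactually safe reinforcement learning penalizes the probability that an action gives an individual a worse outcome than a reference policy would. Once adopted, however, the learned policy becomes the reference for the next analysis. We study the resulting sequence of policies, with $m$ actions and discount factor $\gamma$. Under exact updates, an action is recommended at a given state during at most $\lceil\gamma/(1-\gamma)\rceil$ separate spells. Harm relative to the original reference can exceed the sum of all reported harms by a factor $1/(1-\gamma)$. Both constants are sharp. When each update is accurate to within a small $\epsilon$, the worst-case loss of outcome after $k$ updates is exactly $\epsilon\sum_{j\le k}\gamma^{\lfloor\log_m j\rfloor}$. Errors therefore stay bounded if $\gamma<1/m$ and accumulate like $k^{1+\log_m\gamma}$ if $\gamma>1/m$. Plug-in estimation from independent Gaussian samples attains the same exponent. A small switching charge prevents this loss.

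## 1. Introduction

A policy that is good on average can leave some individuals worse off. Li, Wu and Shi (2026) address this in reinforcement learning (RL) by subtracting a multiple $\beta$ of the counterfactual harm rate from each outcome. Their Section 3.3 measures harm against a reference policy, which turns the method into a policy improvement step.

The natural reference is the current standard of care, and a successful analysis changes that standard. We therefore ask what happens when the improvement step is applied repeatedly to its own output.

### 1.1. Motivation

Let $\gamma=0.9$ and $\beta=10$. A patient has three options with deterministic outcomes. Medication and surgery are given once. Maintenance therapy keeps the patient in the same state, so it is given at every step. An option is harmful at a step if its immediate outcome is below that of the reference.

| Option | Immediate outcome | Discounted outcome | Discounted harm vs. medication | Discounted harm vs. surgery |
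|---|---|---|---|---|
| Medication | 3 | 3 | 0 | 0 |
| Surgery | 1 | 14 | 1 | 0 |
| Maintenance | 1.5 | 15 | 10 | 0 |

With medication as the reference, the penalized values are $3$, $4$ and $-85$. Surgery is adopted, with a reported harm of 1. A second analysis takes surgery as the reference and adopts maintenance, with a reported harm of 0. Two correct analyses thus lead to the option that the first one ranked last, and its harm is ten times the reported total.

### 1.2. Contribution

We answer three questions about repeated updates.

First, do the recommendations settle? They do, and the largest possible number of changes at a state is exactly $m\lceil\gamma/(1-\gamma)\rceil-1$ (Theorem 1). The bound does not depend on $\beta$, the outcome scale or the state space.

Second, how much harm can go unreported? The reported harms sum to at most the harm of the policy that ignores safety. Yet after two updates the actual harm can approach $1/(1-\gamma)$ times that amount, and this factor is sharp (Theorem 2).

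Third, do estimation errors accumulate? This is our main result. Without the penalty, or with a fixed reference, they do not. With a moving reference they can. We give the exact worst-case loss, which has a phase transition at $\gamma=1/m$ (Theorem 3), and show that ordinary sampling noise produces the same growth exponent (Theorem 4).

### 1.3. Related Work

Counterfactual harm in a single decision is studied by Kallus (2022), Richens et al. (2022) and Ben-Michael et al. (2024). Two recent single-stage papers are closest to our question. Sawant and Stensrud (2025) show that successive pairwise comparisons of benefit and harm can be intransitive. Scauda et al. (2026) optimize one transition from an incumbent policy and use subadditivity of harm to skip intermediate treatments. We also use subadditivity, but the effects studied here arise from the influence of actions on future states.

In RL, Song et al. (2023) iterate a one-step update penalized by a metric on actions. For a constant multiplier, they prove monotone improvement and convergence to a neighborhood of the optimal value. Scherrer (2016) bounds the number of iterations of unpenalized policy iteration. Our update instead solves a full penalized control problem, and our count of changes rests on a cycle inequality for harm rates.

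Gradual deterioration under a moving comparator is called biocreep. It has been studied for non-inferiority trials (Everson-Stewart and Emerson, 2010) and for updates of prediction models (Feng et al., 2021). For $k$ policy updates with tolerance $\epsilon$, adding the individual guarantees bounds the loss by $k\epsilon$. Theorem 3 replaces this with the optimal bound, which we have not seen elsewhere. The ratio $\log(1/\gamma)/\log m$ also governs regret in optimistic tree search (Hren and Munos, 2008).

*Paper Organization.* Section 2 defines the updates, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2. Statistical Framework

Consider a Markov decision process (MDP) with state space $\mathcal X$, at most $m\ge2$ actions per state, bounded mean outcome $r(x,a)$, and discount factor $\gamma\in(0,1)$. Write $Pf(x,a)=\mathbb E[f(X_{t+1})\mid X_t=x,A_t=a]$. Policies are deterministic and stationary. Inequalities between functions are pointwise, and $\|\cdot\|$ is the supremum norm.

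### 2.1. Counterfactual Harm

At each state the potential outcomes $Y(a)$ have a time-invariant joint law. Following Li et al. (2026), the harm rate of $a$ relative to $b$ is
$$\mathrm{HR}(x;a,b)=\Pr\{Y(a)<Y(b)\mid X=x\}.$$
The discounted outcome of $\pi$ and its discounted harm relative to $\pi'$ are
$$V^\pi(x)=\mathbb E^\pi_x\sum_{t\ge0}\gamma^tY_t,\qquad H(x;\pi,\pi')=\mathbb E^\pi_x\sum_{t\ge0}\gamma^t\,\mathrm{HR}(X_t;\pi(X_t),\pi'(X_t)).$$
A *harm-unaware policy* $\pi^Y$ maximizes $V^\pi$ at every state. Its value is denoted by $V^Y$.

**Assumption 1 (No Ties).** For all $x$ and $a\ne b$, $\Pr\{Y(a)=Y(b)\mid X=x\}=0$.

Assumption 1 is used only in Theorem 1. It holds whenever each pair of potential outcomes has a joint density.

### 2.2. Problem Definition

Fix $\beta>0$ and an initial policy $\pi_0$. In round $k\ge1$ the reference is $\pi_{k-1}$. Put
$$U_k=\max_\pi\{V^\pi-\beta H(\cdot\,;\pi,\pi_{k-1})\},\qquad Q_k=r+\gamma PU_k.$$
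The Bellman equation is
$$U_k(x)=\max_a\{Q_k(x,a)-\beta\,\mathrm{HR}(x;a,\pi_{k-1}(x))\}.\tag{1}$$
For the policy $\pi_k$ adopted in round $k$, let $V_k=V^{\pi_k}$. We call $H_k=H(\cdot\,;\pi_k,\pi_{k-1})$ its *reported harm*.

**Definition 1 (Updates).** The policy $\pi_k$ is an *exact update* if $\pi_k(x)$ attains the maximum in (1) at every state, with $\pi_{k-1}(x)$ retained whenever it is a maximizer. It is an *$\epsilon$-update* if $V_k-\beta H_k\ge U_k-\epsilon$.

A uniform error bound on the fitted action values yields an $\epsilon$-update. This is how the regret bound of Li et al. (2026, Theorem 1) is derived.

The problem is simple when actions have no effect on future states.

**Proposition 1 (No Carry-Over).** Suppose that transitions do not depend on the action. Then exact updates satisfy $\pi_k=\pi_1$ for all $k\ge1$, and $\epsilon$-updates satisfy $V_0-V_k\le(m-1)\epsilon/(1-\gamma)$ for all $k$.

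## 3. Repeated Safe Policy Improvement

### 3.1. Stability of Recommendations

A *spell* of action $a$ at state $x$ is a maximal run of consecutive indices $k\ge0$ with $\pi_k(x)=a$. Let $L=\lceil\gamma/(1-\gamma)\rceil$.

**Theorem 1 (Reversal Bound).** Suppose that Assumption 1 holds and the updates are exact.

(a) Each action has at most $L$ spells at each state. Hence $\pi_k(x)$ changes at most $mL-1$ times.

(b) For every $m$, $\gamma$ and $\beta$, there are a finite MDP, an initial policy and a state at which exactly $mL-1$ changes occur.

In particular, an abandoned treatment can be reinstated in some MDP if and only if $\gamma>1/2$. In a finite MDP, the sequence reaches a fixed point within $|\mathcal X|(mL-1)$ rounds.

### 3.2. Reported Harm and Actual Harm

Let $R_k=H_1+\dots+H_k$ be the total reported harm.

**Theorem 2 (Harm Bound).** Suppose that the updates are exact.

(a) $R_k\le\min\{(V_k-V_0)/\beta,\ H(\cdot\,;\pi^Y,\pi_0)\}$.

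(b) $\|H(\cdot\,;\pi_k,\pi_0)\|\le\|R_k\|/(1-\gamma)$.

(c) For every $\gamma$, $\beta$ and $u\in(0,1)$, there is a four-action MDP with a single decision state $x$ in which the updates stop at $\pi_2$ and
$$R_2(x)=u,\qquad H(x;\pi^Y,\pi_0)=1,\qquad H(x;\pi_2,\pi_0)=\frac u{1-\gamma}.$$
Moreover, $V_2(x)<V^Y(x)$ and $V_2(x)-\beta H(x;\pi_2,\pi_0)<V_0(x)$.

By (a), one update is never more harmful than the harm-unaware policy. By (c), two updates can give both a lower outcome and almost $1/(1-\gamma)$ times the harm. The original criterion would then prefer that no change had been made.

### 3.3. Accumulation of Estimation Error

Define
$$S(k)=\sum_{j=1}^k\gamma^{\lfloor\log_m j\rfloor},\qquad \theta=1+\log_m\gamma.$$

**Theorem 3 (Exact Drift Bound).** Let $\epsilon>0$.

(a) Every sequence of $\epsilon$-updates satisfies
$$V_0-V_k\le\min\Big\{\epsilon S(k),\ \epsilon+\frac\beta{1-\gamma}\Big\}.$$

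(b) If $\epsilon S(k)\le\beta$, there are a finite MDP and $\epsilon$-updates with $\pi_0=\pi^Y$ and $H_1=\dots=H_k=0$ such that $V_0(x)-V_k(x)=\epsilon S(k)$ at some state $x$.

(c) The supremum of $V_0(x)-V_k(x)$ over all $k$, MDPs, states and sequences of $\epsilon$-updates is at least $\min\{\epsilon S(\infty),\beta/(1-\gamma)\}$.

Grouping equal terms and using $j^{\theta-1}\le\gamma^{\lfloor\log_m j\rfloor}\le j^{\theta-1}/\gamma$ gives
$$\begin{cases}S(\infty)=(m-1)/(1-m\gamma),&\gamma<1/m,\\ S(k)\sim(m-1)\log_m k,&\gamma=1/m,\\ k^\theta\le S(k)\le k^\theta/(\gamma\theta),&\gamma>1/m.\end{cases}\tag{2}$$
Parts (a) and (c) then give the following dichotomy.

**Corollary 1 (Phase Transition).** As $\epsilon\downarrow0$, the supremum in Theorem 3(c) tends to $0$ if $\gamma<1/m$, and to $\beta/(1-\gamma)$ if $\gamma\ge1/m$.

The cause is the asymmetry of harm. A change that raises the immediate outcome but slightly lowers the long-run outcome can be harmless, while undoing it is harmful. The penalty then protects the mistake. With $\beta=0$, or with the reference held at $\pi_0$, an $\epsilon$-accurate fit never falls more than $\epsilon$ below $V_0$.

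**Remark 1.** The bound $\epsilon S(k)$ uses only the inequalities $V_j\ge V_{j-1}-\epsilon$. It is therefore also the exact worst case for any chain of deterministic policies in which each is non-inferior to its predecessor, with margin $\epsilon$, at every state.

The errors in Theorem 3 are adversarial. To study random errors, consider a finite MDP with known transitions and $Y(a)=r(x,a)+\nu_a$. The $\nu_a$ are jointly normal with mean zero, variance one and known pairwise correlation $\rho\in[0,1]$. Each round draws $n$ fresh independent outcomes for every state–action pair and computes the sample means $\hat r$. As in Li et al. (2026), set
$$\widehat{\mathrm{HR}}(x;a,b)=\Phi\Big(\frac{\hat r(x,b)-\hat r(x,a)}{\sqrt{2-2\rho}}\Big),\qquad a\neq b,$$
where $\Phi$ is the standard normal distribution function. For $\rho=1$ this means $\mathbb I\{\hat r(x,a)<\hat r(x,b)\}$. We put $\widehat{\mathrm{HR}}(x;a,a)=0$. The *plug-in update* is the exact update in this fitted model.

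**Theorem 4 (Drift from Sampling Noise).** Let $\gamma>1/m$. There are positive constants $c,C,k_0$, depending only on $(m,\gamma,\beta)$, with the following property. Let $\rho\in[0,1]$, $k\ge k_0$ and $(k/\log k)^\theta\le c\sqrt n$. Then there are an MDP with at most $Ck$ states and $\|r\|\le C\sqrt{\log n}$, a state $x$, and an initial policy with $V_0(x)=V^Y(x)$, such that plug-in updates satisfy
$$V_0(x)-V_k(x)\ge\frac1{C\sqrt n}\Big(\frac k{\log k}\Big)^\theta$$
with probability at least $1-2/k$. If $\rho=1$, one may take $\|r\|\le C$.

The exponent cannot be increased. For fixed $\rho<1$, the fitted harm rate is Lipschitz in $\hat r$. In any MDP with $O(k)$ states, a union bound thus shows that, with probability at least $1-1/k$, all $k$ updates are $\epsilon$-updates with $\epsilon=O(\sqrt{\log k/n})$. Theorem 3(a) then bounds the loss by $O(k^\theta\sqrt{\log k/n})$.

For two actions and $\gamma=0.9$, we have $\theta\approx0.85$. Independent unbiased errors can therefore accumulate faster than a random walk.

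### 3.4. A Safeguard

Requiring an estimated gain to exceed its error is a familiar principle of safe policy improvement (see, e.g., Petrik et al., 2016). Here it removes the drift.

**Proposition 2 (Switching Charge).** In each round, subtract a further $\epsilon\,\mathbb I\{a\ne\pi_{k-1}(x)\}$ from the utility. Let $\pi_k$ be within $\epsilon$ of optimal for this modified problem at every state. Then
$$V_k-\beta H_k\ge\max\Big\{V_{k-1},\ U_k-\epsilon-\frac\epsilon{1-\gamma}\Big\}.$$

A small charge does not remove the hidden harm of Theorem 2(c), because all comparisons in that example are strict. Detecting it requires reporting $H(\cdot\,;\pi_k,\pi_0)$ alongside $H_k$.

## 4. Discussion

Guarantees for one harm-aware analysis need not survive its repetition. Exact updates settle and never reduce the outcome, but they can understate harm by a factor equal to the effective horizon. Estimated updates can erode even an optimal policy. These results support keeping the original reference on record and charging for changes of action.

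Three limitations remain. First, the lower bounds concern worst cases: the MDPs depend on the number of rounds, and the drift examples use changes of action that are nearly harmless. Second, Theorem 4 matches the upper bound only up to logarithmic factors. Third, we have not determined whether arbitrarily small errors can sustain a perpetual cycle of recommendations.

# Supplementary Material

A *terminal state of value $v$* is absorbing, has one action, and has mean outcome $(1-\gamma)v$. Unless stated otherwise, the examples use the additive model $Y(a)=r(x,a)+\nu$, with noise shared by all actions. In this model,
$$\mathrm{HR}(x;a,b)=\mathbb I\{r(x,a)<r(x,b)\}.\tag{S1}$$
Distinct actions at a state will have means at least $\Gamma$ apart, where $\Gamma>0$ is a free parameter.

## S1. Basic Inequalities and Proofs of the Propositions

If $Y(a)<Y(c)$, then $Y(a)<Y(b)$ or $Y(b)<Y(c)$. Hence
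$$\mathrm{HR}(x;a,c)\le\mathrm{HR}(x;a,b)+\mathrm{HR}(x;b,c).\tag{S2}$$
Let $a_0,a_1,\dots,a_j=a_0$ be a cycle in which consecutive actions differ. Outcomes cannot increase strictly around the whole cycle, so Assumption 1 gives
$$\sum_{i=1}^j\mathrm{HR}(x;a_i,a_{i-1})\ge1.\tag{S3}$$
Taking $\pi=\pi_{k-1}$ and $\pi=\pi^Y$ in the definition of $U_k$ gives
$$V_{k-1}\le U_k\le V^Y,\qquad U_k\ge V^Y-\beta H(\cdot\,;\pi^Y,\pi_{k-1})\ge V^Y-\frac\beta{1-\gamma}.\tag{S4}$$
For exact updates we also have
$$U_k=V_k-\beta H_k\le V_k\le U_{k+1}.\tag{S5}$$

**Proof of Proposition 1.** Fix $x$, suppress it from the notation, and write $a_k=\pi_k(x)$. The continuation term in (1) does not depend on the action. By (S2) and the optimality of $a_1$,
$$r(a)-\beta\,\mathrm{HR}(a,a_1)\le r(a)-\beta\,\mathrm{HR}(a,a_0)+\beta\,\mathrm{HR}(a_1,a_0)\le r(a_1).$$
Thus $a_1$ is retained. This is the finite case of the argument behind Ekeland's (1974) principle.

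For an $\epsilon$-update,
$$Q_k(a_k)\ge V_k-\beta H_k\ge U_k-\epsilon\ge Q_k(a_{k-1})-\epsilon,$$
so $r(a_k)\ge r(a_{k-1})-\epsilon$. The sequence $r(a_k)$ takes at most $m$ values and cannot descend across a gap larger than $\epsilon$. Hence $r(a_k)\ge r(a_0)-(m-1)\epsilon$. The law of the states does not depend on the policy, so discounted summation gives the claim. $\square$

**Proof of Proposition 2.** Let $D=V_k-\beta H_k-V_{k-1}$. Retaining the reference costs nothing, so the modified value of $\pi_k$ is at least $V_{k-1}-\epsilon$. At a state where the action changes, that value is at most $V_k-\beta H_k-\epsilon$, and so $D\ge0$ there. At any other state, $D(x)=\gamma PD(x,\pi_k(x))$. Thus $\inf D\ge\min\{0,\gamma\inf D\}$, which implies $D\ge0$. The other bound holds because the charge lowers the optimal value by at most $\epsilon/(1-\gamma)$. $\square$

## S2. Proof of Theorem 1

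We first construct a *clock*, in which one state changes its action in each round. For $\lambda\in(0,1]$, put
$$B=\frac\beta{1-\gamma+\gamma\lambda},\qquad s=\frac{\gamma\lambda B}{2(1-\gamma+\gamma\lambda)},\qquad K=B+s.$$
The clock has finitely many states $c_0,c_1,\dots$, where $c_0$ is terminal of value $K$. Each other state $c_t$ has two actions:

- *Go* has mean $(1-\gamma)K$. It moves to $c_{t-1}$ with probability $\lambda$ and otherwise stays at $c_t$.
- *Wait* has mean $(1-\gamma)K+\Gamma$. It moves to a terminal state whose value makes the total discounted outcome zero.

**Lemma S1.** Suppose that the reference in round $k$ chooses go exactly at $c_1,\dots,c_{k-1}$. Then $U_k(c_t)$ equals $K$ for $t<k$, $s$ for $t=k$, and $0$ for $t>k$. The unique maximizer in (1) is go for $1\le t\le k$ and wait for $t>k$. If $\lambda=1$, then $K-s=\beta$ and the maximizer wins by at least $\gamma\beta/2$.

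**Proof.** We verify (1). Wait is never penalized and has value zero. For $1\le t<k$, go is unpenalized and has value $K$. For $t=k$, its penalized value is
$$(1-\gamma)K-\beta+\gamma\lambda K+\gamma(1-\lambda)s=s.$$
For $t>k$, its penalized value is at most $(1-\gamma)K-\beta+\gamma\lambda s=-\gamma\lambda B/2$. When $\lambda=1$, we have $B=\beta$ and $s=\gamma\beta/2$. $\square$

**Proof of Theorem 1.** (a) By (S4) and (S5), each sequence $k\mapsto Q_k(x,a)$ is nondecreasing and stays in an interval of length $\beta\gamma/(1-\gamma)$.

Let $a_0,a_1,\dots$ be the actions of the successive spells at $x$. For $i\ge1$, let $k_i$ be the round in which spell $i$ begins, and set $k_0=1$. Put $z_i=Q_{k_i}(x,a_i)$. Since ties favor the reference,
$$z_i-\beta\,\mathrm{HR}(x;a_i,a_{i-1})>Q_{k_i}(x,a_{i-1})\ge z_{i-1}.$$
If $a_i=a_j$ with $i<j$, summing and applying (S3) gives $z_j-z_i>\beta$. An action with $\ell\ge2$ spells therefore satisfies $\ell-1<\gamma/(1-\gamma)$. Hence $\ell\le L$.

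(b) As $\lambda\downarrow0$, $\gamma B$ tends to $\beta\gamma/(1-\gamma)$, which exceeds $\beta(L-1)$. Choose $\lambda,\eta>0$ with $\beta(L-1)+mL\eta<\gamma B$. Define
$$z_i=\beta\lfloor i/m\rfloor+i\eta\quad(0\le i<mL),\qquad z_i=-\eta\quad(-m<i<0).$$
Add to the clock a state $x$ with actions $a=0,\dots,m-1$ and means $a\Gamma$. For each $1\le i<mL$, action $i\bmod m$ moves to $c_{2i}$ with probability $(z_i-z_{i-m})/(\gamma K)$. For any one action, these probabilities sum to at most $(z_{mL-1}+\eta)/(\gamma K)<1$.

Let $\pi_0$ choose $0$ at $x$ and wait on the clock. Send each action's remaining probability to its own terminal state. Choose the terminal values so that $Q_1(x,0)=0$ and $Q_1(x,a)=-\eta$ for $a\ge1$.

We claim that after round $2i-1$ the action at $x$ is $(i-1)\bmod m$, and that its $Q$-value $z_{i-1}$ is strictly the largest. This holds for $i=1$. By Lemma S1, in rounds $2i$ and $2i+1$ only the $Q$-value of action $i\bmod m$ changes, and it rises to $z_i$. By (S1), switching to this action costs $\beta$ if $m$ divides $i$, and zero otherwise. In both cases $z_i-z_{i-1}$ exceeds the cost by $\eta$. Exactly this switch therefore occurs in those two rounds, which completes the induction. There are $mL-1$ changes. $\square$

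## S3. Proof of Theorem 2

(a) By (S5), $\beta R_k=\sum_{j\le k}(V_j-U_j)\le V_k-U_1$. Now apply the lower bounds on $U_1$ in (S4), together with $V_k\le V^Y$.

(b) By (S2), at every state,
$$\mathrm{HR}(x;\pi_k(x),\pi_0(x))\le\sum_{j\le k}\mathrm{HR}(x;\pi_j(x),\pi_{j-1}(x))\le R_k(x).$$
Take the discounted sum along $\pi_k$.

(c) At $x$, let $Y(1)=2$, $Y(2)=3$ and $Y(3)=0$. Let $Y(0)$ equal $4$ with probability $u$ and $1$ otherwise. Actions 1 and 2 have harm rate $u$ relative to action 0. Action 2 is harmless relative to action 1. Action 3 has harm rate one relative to every other action.

Write $v_a$ for the discounted outcome of the policy that chooses $a$. Action 2 stays at $x$, so $v_2=3/(1-\gamma)$. The other actions lead to terminal states, chosen so that
$$v_0=v_2-\beta u-2\eta,\qquad v_1=v_2-\eta,\qquad v_3=v_2+\eta,$$
where $0<2\eta<\beta\min\{1-u,\gamma u/(1-\gamma)\}$. Thus $\pi^Y(x)=3$.

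With $\pi_0(x)=0$, the penalized values of actions $0,1,2,3$ exceed $v_0$ by
$$0,\qquad\eta,\qquad2\eta-\frac{\beta\gamma u}{1-\gamma}<0,\qquad3\eta-\beta(1-u)<\eta.$$
So $\pi_1(x)=1$ and $H_1(x)=u$. Against either reference 1 or reference 2, action 2 has penalized value $v_2$. Only action 3 has a larger outcome, and its penalized value is $v_2+\eta-\beta<v_2$. Hence $\pi_2(x)=\pi_3(x)=2$ and $H_2=0$. All the assertions follow. $\square$

## S4. Proof of Theorem 3

For $g\in(0,1)$, let $S_g$ denote $S$ with $g$ in place of $\gamma$, and put $S_g(0)=0$.

**Lemma S2.** Let $2\le q\le m$, and let nonnegative integers $n_1,\dots,n_q$ sum to $N-q+1$. Then
$$q-1+g\sum_{i=1}^qS_g(n_i)\le S_g(N).$$
Equality holds if $q=\min\{m,N+1\}$ and the $n_i$ differ by at most one.

**Proof.** Since $g^d=(1-g)\sum_{l\ge d}g^l$,
$$S_g(N)=(1-g)\sum_{l\ge0}g^l\min\{N,m^{l+1}-1\}.$$
The left side of the lemma therefore equals $(1-g)\sum_{l\ge0}g^lb_l$, where
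$$b_l=q-1+\sum_i\min\{n_i,m^l-1\}\le\min\{N,m^{l+1}-1\}.$$
Consider the stated equality case. If $N<m$, all $n_i$ vanish and $b_l=N$. Otherwise $q=m$, and the $n_i$ are either all at most $m^l-1$ or all at least $m^l-1$. Then $b_l$ equals $N$ or $m^{l+1}-1$, so it attains the minimum. $\square$

The lower bounds use finite ordered rooted trees. Each internal node $x$ has a weight $e_x>0$ and children $x_0,\dots,x_{q-1}$, where $2\le q\le m$ may depend on $x$. Put $d_x=0$ at leaves. At internal nodes, put
$$d_x=(q-1)e_x+g\sum_{a<q}d_{x_a},\qquad o_{x,a}=ae_x+g\sum_{b<a}d_{x_b}.$$
Set $\varphi=0$ at the root and $\varphi(x_a)=-(o_{x,a}+a\Gamma)/g$.

Make the tree an MDP with discount factor $g$. Action $a$ at $x$ has mean $\varphi(x)+a\Gamma$ and moves to $x_a$. A leaf $x$ is terminal of value $\varphi(x)$. The function $\varphi$ is a shaping potential in the sense of Ng et al. (1999): $W^\pi=V^\pi-\varphi$ vanishes at leaves and satisfies
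$$W^\pi(x)=-o_{x,a}+gW^\pi(x_a),\qquad a=\pi(x).\tag{S6}$$
Hence $W^\pi\le0$, and the policy $\mu_0$ that always chooses $0$ maximizes the outcome.

The *switch* $(x,a)$ changes the action at $x$ from $a-1$ to $a$. Order the switches recursively: those in the subtree of $x_0$, then $(x,1)$, then those in the subtree of $x_1$, then $(x,2)$, and so on. Let $\mu_t$ be the policy after the first $t$ switches. The unpenalized advantage of action $a$ under $\mu_t$ is
$$A_t(x,a)=-o_{x,a}+gW^{\mu_t}(x_a)-W^{\mu_t}(x).$$

**Lemma S3.**

(i) $-d_x\le W^{\mu_t}(x)\le0$. The value is $0$ before any switch in the subtree of $x$, and $-d_x$ after all of them.

(ii) If $a>\mu_t(x)$, then $A_t(x,a)\le-e_x$, with equality when $(x,a)$ is switch $t+1$.

(iii) If $a<\mu_t(x)$, then $A_t(x,a)\le d_x-gd_{x_0}$.

**Proof.** Part (i) follows from (S6) by induction on height, since $o_{x,a}+gd_{x_a}$ increases in $a$ from $gd_{x_0}$ to $d_x$.

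Let $b=\mu_t(x)$. For $a>b$, no switch has occurred in the subtree of $x_a$. Thus
$$A_t(x,a)\le-o_{x,b+1}+o_{x,b}+gd_{x_b}=-e_x.$$
Equality holds when $a=b+1$ and all switches in the subtree of $x_b$ have occurred. For $a<b$, all switches in the subtree of $x_a$ have occurred, so
$$A_t(x,a)\le-o_{x,a}-gd_{x_a}+d_x\le d_x-gd_{x_0}.\qquad\square$$

Let $T_0$ be a leaf. For $N\ge1$, let $T_N$ have subtrees $T_{n_1},\dots,T_{n_q}$ as in the equality case of Lemma S2. Then $T_N$ has $N$ switches. If all weights equal $e$, then $d_x\le eS_g(N)$ at every node, with equality at the root.

**Proof of Theorem 3.** (a) By (S4), $V_j\ge U_j-\epsilon\ge V_{j-1}-\epsilon$ and $V_k\ge V^Y-\beta/(1-\gamma)-\epsilon$. The latter gives the second bound.

For the first bound, let
$$F(N)=\sup\{V_i(x)-V_{i+N}(x):x\in\mathcal X,\ 0\le i\le k-N\}.$$
This quantity is finite, and $F(0)=0$. We prove $F(N)\le\epsilon S(N)$ by induction.

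Fix $x$ and $i$, and set $i_1=i$. Given $i_l$, let $j_l$ be the last index not exceeding $i+N$ with $\pi_{j_l}(x)=\pi_{i_l}(x)$. Set $i_{l+1}=j_l+1$, and stop when $j_q=i+N$. The actions $\pi_{i_l}(x)$ are distinct, so $q\le m$. The lengths $n_l=j_l-i_l$ sum to $N-q+1$.

The policies at the two ends of a block choose the same action at $x$. Their immediate outcomes cancel, giving $V_{i_l}(x)-V_{j_l}(x)\le\gamma F(n_l)$. Each step between blocks loses at most $\epsilon$. Hence
$$V_i(x)-V_{i+N}(x)\le(q-1)\epsilon+\gamma\sum_{l=1}^qF(n_l).$$
If $q\ge2$, the induction hypothesis and Lemma S2 bound this by $\epsilon S(N)$. If $q=1$, it is $\gamma F(N)$. Thus $F(N)\le\max\{\epsilon S(N),\gamma F(N)\}$, which proves the claim.

(b) Take $g=\gamma$. Call a tree *admissible* if $e_x\le\epsilon$ and $d_x-\gamma d_{x_0}\le\beta$ at every internal node.

By (S1), raising the action is harmless and lowering it costs $\beta$. In an admissible tree, Lemma S3 therefore shows that $V^{\mu_t}$ solves (1) with reference $\mu_t$. The next switch, at a node $x$, reports no harm. It lowers the value by $e_x$ at $x$ and, by (S6), by at most $e_x$ elsewhere. So $(\mu_t)$ is a sequence of $\epsilon$-updates, and its total loss at the root is $d_{\rm root}$.

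If $\epsilon S(k)\le\beta$, then $T_k$ with all weights $\epsilon$ is admissible and has $d_{\rm root}=\epsilon S(k)$.

(c) Given an admissible tree with $d_{\rm root}=d$, let $\kappa=\min\{1,\beta/[(m-1)(\gamma d+\epsilon)]\}$. Create a new root of weight $\kappa\epsilon$. Its first subtree is the given tree, and its other $m-1$ subtrees are copies with all weights multiplied by $\kappa$. The new tree is admissible, and its loss at the root is
$$f(d)=\gamma d+\min\{\beta,(m-1)(\gamma d+\epsilon)\}.$$
Starting from a leaf, the iterates of $f$ increase and stay at most $\beta/(1-\gamma)$. Their limit $d^*$ is a fixed point. Either $d^*=\beta/(1-\gamma)$, or $(1-m\gamma)d^*=(m-1)\epsilon$. In the second case $m\gamma<1$ and $d^*=\epsilon S(\infty)$. $\square$

## S5. Proof of Theorem 4

We attach a clock to the tree so that sampling noise can trigger only one switch at a time, in the prescribed order. Take $c=\beta\gamma\theta/2$ and set
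$$\sigma=n^{-1/2},\quad w=\lceil9\log k\rceil,\quad N=\lfloor k/w\rfloor,\quad p=\frac1{2\log_2k},\quad g=\gamma(1-p).$$
Let $\Gamma=4\sqrt{\log n}$ if $\rho<1$, and $\Gamma=1$ if $\rho=1$. By (2) and the hypothesis, $\sigma S(N)\le\beta/2$. Since $n\ge c^{-2}(k/\log k)^{2\theta}$, each inequality below that requires large $k$ or $n$ holds once $k_0$ is large.

*Step 1: Construction.* Take the tree $T_N$ with weights $\sigma$, and compute $\varphi$ with parameter $g$. Take a clock $c_0,\dots,c_k$ with $\lambda=1$. The combined MDP has discount factor $\gamma$, and each leaf $x$ is terminal of value $\varphi(x)$.

At an internal node $x$, action $a$ has mean $\varphi(x)+a\Gamma-\gamma pK$. It moves to $x_a$ with probability $1-p$, and otherwise to a clock state. That state is $c_0$ if $a=0$, and $c_{w(t-1)}$ if $(x,a)$ is switch $t$. When the clock state has value $K$, its contribution cancels the term $-\gamma pK$. The action's Bellman equation is then that of the tree with discount factor $g$.

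Let $\pi_0$ equal $\mu_0$ on the tree and wait on the clock. There are $O(k)$ states. Since $o_{x,a}\le\beta/2$ and $g\ge\gamma/2$, all means are $O(1+\Gamma)$. No clock state has outcome value above $K$, and from the root $\pi_0$ enters the clock only at $c_0$. Hence $V_0=V^Y$ at the root.

*Step 2: The ideal problem.* Call the problem with the true means and the indicator harm rates (S1) the *ideal problem*. Let phase $t$ consist of rounds $w(t-1)+1,\dots,wt$, with phase $N$ extended to round $k$.

Consider a round $j$ in phase $t$. Suppose that its reference chooses go exactly at $c_1,\dots,c_{j-1}$, and equals $\mu_{t-1}$ or $\mu_t$ on the tree. In the first case, call switch $t$ *pending*.

By Lemma S1, the clock states attached to action 0 and to switches $1,\dots,t$ have ideal value $K$. Those attached to later switches have value at most $K-\beta$. The reference uses only the first group. Lemma S3 therefore gives the following penalized advantages over the reference:

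- A lower action has advantage at most $\sigma S(N)-\beta\le-\beta/2$.
- The pending switch, if there is one, has advantage exactly $-\sigma$.
- Every other higher action has advantage at most $-\gamma p\beta$.

The ideal update thus advances the clock and leaves the tree unchanged. Apart from the pending switch, every action that it rejects loses by at least $G=\gamma p\beta$.

*Step 3: The fitted problem.* Write $\xi_j=\hat r-r$ for the errors in round $j$, and put $\tau=(1-\gamma)G/4$. Let $E$ be the event that $\|\xi_j\|\le\tau$ for all $j\le k$. Then
$$\Pr(E^c)\le2km|\mathcal X|e^{-n\tau^2/2}\le1/k.$$
On $E$, the fitted means at each state keep their order and remain at least $\Gamma/2$ apart. If $\rho=1$, the fitted harm rates equal (S1). Otherwise they differ from (S1) by at most
$$\Phi\big(-\Gamma/(2\sqrt2)\big)\le e^{-\Gamma^2/16}=1/n.$$
By contraction, the fitted and ideal optimal action values differ by at most $(\tau+\beta/n)/(1-\gamma)<G/2$. So on $E$ the plug-in update agrees with the ideal update, except that it may perform the pending switch.

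*Step 4: The pending switch occurs.* Let $(x,a)$ be switch $t$, and let $j$ be a round of phase $t$. Consider the expected discounted sum of $\xi_j$ along a trajectory that starts at $x$ with a given action and then follows the ideal optimal policy of Step 2 for reference $\mu_{t-1}$. Let $Z_j$ be this sum for action $a$ minus the sum for action $a-1$.

Each $Z_j$ is a fixed linear function of $\xi_j$, so the $Z_j$ are independent. Since $x$ is never revisited, $Z_j$ equals $\xi_j(x,a)-\xi_j(x,a-1)$ plus a linear combination of errors at other states. It is therefore centered normal with variance at least $2\sigma^2$, and
$$\Pr(Z_j>1.1\sigma)\ge\Phi(-1.1/\sqrt2)>1/5.$$
On $E$, while the switch is pending, the fitted and ideal optimal policies agree at all states other than $x$. The fitted advantage of the switch is thus at least
$$-\sigma+Z_j-\frac{2\beta}{n(1-\gamma)}\ge Z_j-1.1\sigma.$$
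The probability that some phase has no round with $Z_j>1.1\sigma$ is at most $N(4/5)^w\le1/k$. By induction over rounds, with probability at least $1-2/k$, switch $t$ occurs during phase $t$ for every $t$.

On this event, $\pi_k$ equals $\mu_N$ on the tree and chooses go throughout the clock. By Lemma S3(i), the loss at the root is $\sigma S_g(N)$. For $j\le k$, Bernoulli's inequality gives $(1-p)^{\lfloor\log_m j\rfloor}\ge1-p\log_2k=1/2$. Therefore, by (2),
$$\sigma S_g(N)\ge\frac{\sigma S(N)}2\ge\frac{N^\theta}{2\sqrt n}\ge\frac1{C\sqrt n}\Big(\frac k{\log k}\Big)^\theta.\qquad\square$$
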